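# Minimax Estimation and Inference for Moments of Ratios with Small and Unobserved Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections of the trimming bias in estimates of $\mathbb E[B/A]$ are designed for denominators that are observed or very precisely estimated. This paper treats the case in which $A$ and $B$ are unit-specific means, seen only through $T$ conditionally i.i.d. measurements on each of $n$ units. An example is the average of site-level instrumental variable estimands when many sites have weak first stages. We assume conditional fourth-moment bounds, a density of $A$ of order $|a|^{\gamma-1}$, and smoothness of order $s$ of $\mathbb E[B\mid A=a]/a$ at zero. We determine the minimax risk, up to constants, for all $n$ and $T$. It equals the risk with observed denominators plus $h_*^{s+\gamma}$, where the explicit threshold $h_*$ can be of smaller order than the standard error of a unit's denominator. We also obtain the order of the largest identified set for fixed $T$. When $B/A$ has finite variance throughout the model, we give a necessary and sufficient condition for matching the infeasible sample mean. For bounded ratios and known smoothness and moment bounds, we construct a confidence interval that is valid without any tail condition on $A$ and has rate-optimal length under the density condition.

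**Keywords:** bias correction, incidental parameters, minimax rate, ratio, trimming, weak instruments.

**JEL Codes:** C13, C14, C23, C26.

## 1 Introduction

Many parameters of the form $\mathbb E[B/A]$ average a ratio that must itself be estimated for each unit. In a multi-site experiment with noncompliance, $A$ is a site's first stage and $B$ is its reduced form. In a finely stratified observational study, $A$ is a stratum's propensity score. Two difficulties then meet. Denominators near zero can make the parameter irregular (Khan and Tamer, 2010). Moreover, the units with the smallest denominators cannot be recognized, because their denominators are smaller than the estimation error.

Sasaki and Ura (2022) address the first difficulty. They trim on $A$ and use the smoothness of $a\mapsto\mathbb E[B\mid A=a]$ to estimate what was trimmed. Related corrections appear in Ma and Wang (2020), Ma, Sant'Anna, Sasaki and Ura (2023) and Hill and Chaudhuri (2024); see also Graham and Powell (2012). This literature excludes the second difficulty. Sasaki and Ura allow a parametric first stage whose error is of smaller order than the cube of the trimming threshold. Dorn (2025) allows general first stages whose error is of smaller order than the threshold.

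This paper determines what smoothness in the denominator is worth when each denominator is an incidental parameter. Suppose that each of $n$ units supplies $T$ conditionally i.i.d. unbiased measurements of its own $(A,B)$. Suppose also that $A$ has a density of order $|a|^{\gamma-1}$ and that $\mathbb E[B\mid A=a]/a$ is smooth of order $s\ge0$ at zero. Under conditional fourth-moment bounds, Theorem 3 shows that the minimax root mean squared error is of order
$$R_n+h_*^{\,s+\gamma}$$
for all $n$ and $T$. Here $R_n$ is the minimax rate when $(A,B)$ is observed. The threshold $h_*$ depends on what is known about signs:

| Design | Example | $h_*$ | $h_*$ for $n=\infty$ |
|---|---|---|---|
| (I) Measurements of $A$ are nonnegative | propensity scores | $(TL_*)^{-1}$ | $T^{-2}$ |
| (II) Only $A$ is nonnegative | instruments of known direction | $(TL_*^3)^{-1/2}$ | $T^{-2}$ |
| (III) The sign of $A$ is unknown | instruments of unknown direction | $(TL_*)^{-1/2}$ | $T^{-1}$ |

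The number $L_*$ is defined in (3.3). For bounded ratios it may be replaced by $\min\{T,\log(en)\}$.

Thus, not observing the denominator costs as much as trimming at $h_*$ and correcting the bias. The full order of smoothness remains usable, even though $h_*$ can lie well below the error in each denominator. No smoothness of the density of $A$ and no knowledge of the measurement distribution are needed.

For instance, take design (II) with bounded site effects and $\gamma=1$. The sample mean of the true site effects can be matched to first order if and only if $T\gg n^{1/(s+1)}/\log^3n$. Without smoothness, each site needs almost as many observations as there are sites. With $s=3$, about $n^{1/4}$ observations suffice.

Three other literatures are related. Fernández-Val and Lee (2013) and Okui and Yanagi (2019) correct the incidental parameter bias of averaged unit-level estimates by expansions in $1/T$. For ratios, such expansions break down at small denominators.

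The second literature is the closest and concerns design (I). Chernozhukov, Fernández-Val, Hahn and Newey (2013) obtain bounds whose width is proportional to the share of never-treated units, here $T^{-\gamma}$. Greenshtein and Ritov (2021) show that the mean is not identified with bounded strata. Lee and Weidner (2021) build bounds from unbiasedly estimable polynomials of the propensity score, and Beyhum, Dhaene, Pakel and Weidner (2026) use polynomial approximation for average effects in nonlinear panels. To our knowledge, none of these works gives minimax rates with small denominators or exploits smoothness in an unobserved denominator.

Third, pairing unbiased polynomial estimators with moment-matching lower bounds is the method of Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). The transition at $T\asymp\log n$ is known for binomial mixtures (Vinayak, Kong, Valiant and Kakade, 2019); Lee and Kennedy (2026) study smooth mixing densities. Estimating the normal equations of a local polynomial without bias is an idea of Delaigle, Fan and Carroll (2009). The term $R_n$ belongs to the standard theory of linear functionals with an observed design, as in Armstrong and Kolesár (2021) and Mou, Ding, Wainwright and Bartlett (2023). Our contribution is the term $h_*^{s+\gamma}$, an estimator attaining both terms, and the accompanying inference.

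**Notations:** $\mathbb E_n$ is the average over units, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c$ and $C$ may change between lines and never depend on $n$, $T$, or the tuning integers $K$ and $L$. We write $x\asymp y$ if $cy\le x\le Cy$.

**Outline of the paper:** Section 2 describes the estimator. Section 3 states the main results, and Section 4 discusses their assumptions. Section 5 draws consequences for identification, tuning and efficiency. Section 6 gives the confidence interval that needs no tail condition. Section 7 treats matrix denominators, and Section 8 concludes. The proofs are in Appendices A and B.

## 2 Overview of the Proposed Method

We observe $n$ i.i.d. units. Each has an unobserved type $\omega$. Given $\omega$, its measurements $(X_t,Y_t)$, $t=1,\dots,T$, are i.i.d. with means
$$A=\mathbb E[X_t\mid\omega],\qquad B=\mathbb E[Y_t\mid\omega].$$
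Suppose that $A\ne0$ almost surely, and put $\mu(a)=\mathbb E[B\mid A=a]/a$. As in Sasaki and Ura (2022), the parameter is
$$\theta_0=\lim_{x\downarrow0}\mathbb E\Big[\frac BA\,\mathbf 1\{|A|\ge x\}\Big].$$
Our assumptions make $\mu$ bounded, so $\theta_0=\mathbb E[\mu(A)]$ even if $B/A$ is not integrable.

**Example 1 (Many Small Strata).** Given the type of a stratum, the treatment $D_t$ is Bernoulli$(A)$ and independent of the bounded potential outcomes $O_t(0),O_t(1)$. Let $O_t$ be the observed outcome, $X_t=D_t$ and $Y_t=D_tO_t$. Then $\theta_0=\mathbb E[O_t(1)]$. △

**Example 2 (Many Sites with Noncompliance).** A fair coin $I_t\in\{-1,1\}$ is a valid instrument for a binary treatment $D_t$, and potential outcomes are bounded. Monotonicity holds within each site. Let $X_t=2I_tD_t$ and $Y_t=2I_tO_t$. Then $A$ is the signed complier share, $B/A$ is the site's local average treatment effect, and $\theta_0$ is its average over sites. △

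Let $\nu=1$ and $\mathcal A=[0,1]$ if $A$ is known to be positive. Otherwise let $\nu=2$ and $\mathcal A=[-1,1]$.

The indicator $\mathbf 1\{|A|<h\}$ cannot be estimated without bias, but polynomials can. Let $U[a^j]$ be the average of $X_{t_1}\cdots X_{t_j}$ over distinct indices. Let $V[a^j]$ be the average of $Y_{t_0}X_{t_1}\cdots X_{t_j}$ over distinct indices. Extend both linearly to polynomials $q$ of degree less than $T$. Then
$$\mathbb E\big[U[q]\mid\omega\big]=q(A),\qquad \mathbb E\big[V[q]\mid\omega\big]=Bq(A).\tag{2.1}$$

We therefore trim with a polynomial. Fix integers $\ell\ge0$ and $r\ge2\ell+5$. For integers $K,L\ge1$, define
$$u(a)=\Big(1-\frac{a^\nu}2\Big)^K,\qquad Q(\cos^2\varphi)=\Big(\frac{\sin L\varphi}{L\sin\varphi}\Big)^{2r},\qquad p(a)=u(a)\,Q(u(a)).$$
The Jackson kernel $Q$ is a polynomial of degree $r(L-1)$, and $p(0)=1$. The weights $u$ and $p$ are concentrated on neighborhoods of zero of widths
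$$H=K^{-1/\nu}\qquad\text{and}\qquad h=HL^{-2/\nu},$$
respectively. The width $H$ will be kept above the noise level. The factor $Q$ lowers the trimming threshold from $H$ to $h$. Its cost in variance is exponential in $L$, but that cost is concentrated on the units with $|A|$ of order $H$ or less.

Put $w(a)=(1-p(a))/a$ and $p_j(a)=(a/h)^jp(a)$. For each unit, compute
$$W=V[w],\qquad \xi_j=U[p_j],\qquad \zeta_j=h^{-1}V[p_{j+\nu-1}],\qquad G_{jl}=U[p_{j+l+\nu}]\qquad(0\le j,l\le\ell).$$
The mean of $W$ is the trimmed moment $\mathbb E[\mu(A)(1-p(A))]$. The equations $\mathbb E[\zeta-Gb]=0$ are the normal equations for a local polynomial fit of $\mu$ at zero. With $M$ the bound in Section 3, let $\widehat b$ be the shortest minimizer of $\|\mathbb E_n[\zeta-Gb]\|$ over $\|b\|\le2M$. Our estimator is
$$\widehat\theta=\mathbb E_n[W]+\mathbb E_n[\xi]'\widehat b.\tag{2.2}$$
Its standard error is $\widehat\sigma/\sqrt n$, where $\widehat\sigma^2$ is the sample variance of
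$$\widehat Z=W+\xi'\widehat b+\widehat g'(\zeta-G\widehat b),\qquad \widehat g=\mathbb E_n[G]^{-1}\mathbb E_n[\xi].$$

## 3 Main Results

Fix $s\ge0$, $\gamma>0$, $\kappa\in[0,2]$ and $M\ge1$. The first assumption lists the three designs. In each, $T^{-1/d}$ is the size of a denominator that is comparable to its own standard error.

**Assumption 1.** $A\in\mathcal A\setminus\{0\}$ almost surely, and one of the following holds.

- (I) $(d,\nu)=(1,1)$, $X_t\in[0,1]$, and $\mathbb E[|Y_t-B|^j\mid\omega]\le MA$ for $j=2,4$.
- (II) $(d,\nu)=(2,1)$ and $\mathbb E[|X_t-A|^4+|Y_t-B|^4\mid\omega]\le M$.
- (III) $(d,\nu)=(2,2)$, with the same moment bound as in (II).

**Assumption 2.** (i) There is a polynomial $\mu_0$ of degree less than $s$, whose coefficient vector has norm at most $M$, such that $|\mu(a)-\mu_0(a)|\le M|a|^s$. If $s=0$, then $\mu_0=0$. (ii) $\mathbb E[B^4\mid A]\le M|A|^{2\kappa}$.

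**Assumption 3.** $A$ has a density between $|a|^{\gamma-1}/M$ and $M|a|^{\gamma-1}$ on $\mathcal A$.

For a given design, let $\mathcal P$ be the set of distributions that satisfy Assumptions 1–3. Let $\mathcal P_+$ be the subset on which $Var(B\mid A)\ge|A|^\kappa/M$. All lower bounds in this paper suppose that $M$ exceeds a constant that depends only on $\gamma$.

The next assumption concerns the tuning. We have not optimized the constant $c_0=(32e^4r\sqrt M)^{-1}$.

**Assumption 4.** (i) $s\le\ell+1$ and $\gamma\le r-2\ell-5$. (ii) $K^{d/\nu}L\le c_0T$.

Write $\phi(a)=(1,a/h,\dots,(a/h)^\ell)'$ and $\rho=\mu-\mu_0$. Then $\mu_0=\phi'b_0$ with $\|b_0\|\le M$. The first result says that the measurement errors add nothing to the bias of the moments on which (2.2) is built.

**Theorem 1 (Bias Characterization).** *Under Assumptions 1, 2 and 4(ii), with $s\le\ell+1$,*
$$\mathbb E[W+\xi'b_0]=\theta_0-\mathbb E[p(A)\rho(A)],\qquad \mathbb E[\zeta-Gb_0]=\mathbb E[p_\nu(A)\phi(A)\rho(A)].\tag{3.1}$$
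*If Assumptions 3 and 4(i) also hold, then $\Gamma=\mathbb E[G]$ is positive definite. Moreover, $b^*=\Gamma^{-1}\mathbb E[\zeta]$, $g=\Gamma^{-1}\mathbb E[\xi]$ and $\theta^*=\mathbb E[W+\xi'b^*]$ satisfy*
$$\|g\|\le C,\qquad\|b^*-b_0\|\le Ch^s,\qquad|\theta^*-\theta_0|\le Ch^{s+\gamma}.$$

The proof is in Appendix A.1. To describe the variance, define
$$\beta=2-\gamma-\kappa,\qquad\lambda=2(s+\gamma)+\beta>0,\qquad\Omega(x)=1+\int_x^1a^{-\beta-1}\,da.$$
If $\beta<0$, then $B/A$ has finite variance throughout $\mathcal P$. If $\beta\ge0$, its second moment is infinite throughout $\mathcal P_+$.

**Theorem 2 (Risk Bound).** *There is a constant $C_1\ge2$, depending only on $(M,\ell,r)$, such that under Assumptions 1–4,*
$$\mathbb E[(\widehat\theta-\theta_0)^2]\le C\Big(h^{2(s+\gamma)}+\frac{\Omega(H)}n+\frac{C_1^LH^{-\beta}}n\Big).\tag{3.2}$$

The proof is in Appendix A.2. Optimizing (3.2) leads to
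$$\Lambda=nT^{-\lambda/d},\qquad L_*=\min\{T,\log(e+\Lambda)\},\qquad h_*=\Big(\frac{L_*}T\Big)^{1/d}L_*^{-2/\nu},\tag{3.3}$$
and
$$R_n=\begin{cases}n^{-1/2}&\text{if }\beta<0,\\ (\log(en)/n)^{1/2}&\text{if }\beta=0,\\ n^{-(s+\gamma)/\lambda}&\text{if }\beta>0.\end{cases}$$
Our main result is that no estimator does better.

**Theorem 3 (Minimax Rate).** *In each of the three designs, for all $n\ge1$ and $T\ge1$,*
$$\inf_{\check\theta}\sup_{P\in\mathcal P}\mathbb E_P[(\check\theta-\theta_0)^2]^{1/2}\asymp R_n+h_*^{\,s+\gamma}.$$
*For $T\ge2/c_0$, the estimator (2.2) with suitable $K$ and $L$ attains this rate. The lower bound holds on $\mathcal P_+$ and with the distribution of $A$ known. For $\kappa=2$, it holds within Example 1 in design (I), and within Example 2 in designs (II) and (III). If $(A,B)$ is observed, the minimax rate is $R_n$.*

The proof is in Appendix A.3. For $\beta>0$, (3.3) shows that the rate $R_n$ is attainable if and only if $\Lambda=O(1)$. In words, the noise level $T^{-1/d}$ may be as large as the optimal trimming threshold $n^{-1/\lambda}$, and no larger.

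When the bias can be made negligible, the usual $t$-statistic is valid, whether or not $B/A$ has a variance.

**Theorem 4 (Asymptotic Distribution).** *Let $s>0$. There is a constant $C_3$ with the following property. Let $T$, $K$ and $L$ depend on $n\to\infty$ in such a way that Assumption 4 holds and*
$$\frac{nh^{2(s+\gamma)}}{\Omega(h)}\to0,\qquad\frac{C_3^L}{nH^{\lambda-2s}}\to0.\tag{3.4}$$
*Then $\sqrt n(\widehat\theta-\theta_0)/\widehat\sigma\to_d\mathcal N(0,1)$ along every sequence in $\mathcal P_+$.*

The proof is in Appendix A.4. For $\beta>0$ and $L=1$, condition (3.4) reads $n^{-1/(\lambda-2s)}\ll h\ll n^{-1/\lambda}$. It is compatible with Assumption 4 whenever $\Lambda\to0$. Section 6 gives inference for bounded ratios when the bias is not negligible.

## 4 Discussions of the Assumptions

### 4.1 On Assumption 1

The distribution of the measurements is unknown and may differ across units. The errors in $X_t$ and $Y_t$ may be correlated, as they are under endogeneity in Example 2. That example belongs to design (II) if the instrument encourages treatment at every site, and to design (III) otherwise. Conditional independence across $t$ is essential for (2.1), and we do not relax it.

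### 4.2 On Assumption 2

Let $m(a)=\mathbb E[B\mid A=a]$. Sasaki and Ura (2022) assume that $m(0)=0$ and that $m$ has $k$ bounded derivatives near zero. By Taylor's theorem, this corresponds to part (i) with $s=k-1$. The functions $m$ in our lower bounds have bounded Hölder norm of order $s+1$ on all of $\mathcal A$. Imposing global smoothness therefore leaves Theorem 3 unchanged.

In part (ii), bounded ratios give $\kappa=2$. This covers both examples. The value $\kappa=0$ allows a numerator that does not shrink with the denominator. With observed data, $\kappa=0$ and $\gamma<2$, the optimal rate under $k$ derivatives is thus $n^{-(k-1+\gamma)/(2k+\gamma)}$.

### 4.3 On Assumption 3

The density may be discontinuous, and its tail need not be regularly varying. Some lower bound on the mass near zero is nevertheless needed for smoothness to improve $R_n$.

To see this, give $A$ mass $x^\gamma$ at $x=n^{-1/(\gamma+2)}/2$ and the remaining mass at one. Let $B=\pm1$ with conditional mean $A\mu(A)$. The choices $\mu=0$ and $\mu(a)=c(1-a)$ have $\chi^2$-divergence at most $c^2/n$, while their values of $\theta_0$ differ by order $n^{-\gamma/(\gamma+2)}$. For $\gamma<2$, this is the rate for $s=0$, although both functions are linear.

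## 5 Properties of the Estimator

The propositions of this section are proved in Appendix A.5.

### 5.1 Identification with Fixed $T$

**Proposition 1 (Size of the Identified Set).** *Consider pairs $P,P'\in\mathcal P$ that give a unit's measurements the same distribution. The supremum of $|\theta_0(P)-\theta_0(P')|$ over these pairs is of order $T^{-2(s+\gamma)/\nu}$.*

Knowing the direction of the instrument in Example 2 thus doubles the exponent. In Example 1, the width $T^{-\gamma}$ in Chernozhukov et al. (2013) falls to $T^{-2\gamma}$ without smoothness, and to $T^{-2(s+\gamma)}$ with it. The first gain comes from conditional independence of the treatments, which their bounds do not impose.

### 5.2 A Tuning Rule for the Finite-Variance Case

When $\beta<0$, it is optimal to trim as little as the noise allows. Let
$$\bar L=\min\{T,\log(en)\},\qquad\bar h=(\bar L/T)^{1/d}\bar L^{-2/\nu}.$$
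For $T\ge2/c_0$, set
$$L=\lceil\epsilon\bar L\rceil,\qquad K=\lfloor(c_0T/L)^{\nu/d}\rfloor.\tag{5.1}$$

**Proposition 2 (Adaptation).** *Fix $\beta_0>0$. There is an $\epsilon>0$, depending only on $(M,\ell,r,\beta_0)$, with the following property. For every $(s,\gamma,\kappa)$ that satisfies Assumption 4(i) and $\beta\le-\beta_0$, the estimator tuned by (5.1) has root mean squared error at most $C(n^{-1/2}+\bar h^{s+\gamma})$ on $\mathcal P$. This is the minimax rate.*

### 5.3 Equivalence to the Infeasible Sample Mean

**Proposition 3 (Required Number of Measurements).** *Let $\beta<0$ and $T=T_n$. An estimator satisfying $\check\theta=\mathbb E_n[B/A]+o_p(n^{-1/2})$ uniformly over $\mathcal P$ exists if and only if*
$$\frac{T\,(\log n)^{2d/\nu-1}}{n^{d/(2s+2\gamma)}}\to\infty.\tag{5.2}$$
*In that case, the estimator of Proposition 2 has this property.*

## 6 Inference without a Tail Condition

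Let $\kappa=2$, $s\le\ell+1$ and $T\ge2/c_0$, and use the tuning of Proposition 2. The right-hand sides of (3.1) can be bounded by the mean of a polynomial, which can be estimated. The same is true of the variances. Define
$$\bar p=p_0+p_{2\ell+4},\qquad\eta(a)=(1-a^\nu/2)^{\lfloor K/16\rfloor},$$
$$\widehat\Delta=C_\alpha\Big\{h^s\big|\mathbb E_nU[\bar p]\big|+n^{-1/2}\big(1+C_1^L\big|\mathbb E_nU[\eta]\big|\big)^{1/2}\Big\}.$$
The interval collects the bias corrections that the data cannot reject:
$$CI=\big\{\mathbb E_n[W+\xi'b]+t:\ \|b\|\le M,\ \|\mathbb E_n[\zeta-Gb]\|\le\widehat\Delta,\ |t|\le\widehat\Delta\big\}.$$

**Theorem 5 (Uniform Coverage and Optimal Length).** *In this setting, let $\alpha\in(0,1/2)$. There is a constant $C_\alpha$, depending only on $(\alpha,M,\ell,r)$, such that the following hold for all $n$.*

*(i) $P(\theta_0\in CI)\ge1-\alpha$ for every distribution that satisfies Assumptions 1 and 2.*

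*(ii) If Assumption 3 also holds for some $\gamma\in[\beta_0,r-2\ell-5]$, then the expected length of $CI$ is at most $C(n^{-1/2}+\bar h^{s+\gamma})$.*

*(iii) Every interval with coverage $1-\alpha$ on $\mathcal P$ has worst-case expected length at least $c(n^{-1/2}+\bar h^{s+\gamma})$.*

The proof is in Appendix A.6. The interval uses $s$ and $M$, but not $\gamma$. The constants that the proof delivers are conservative.

## 7 Extension to Matrix Denominators

Suppose that the unit-level parameter is a coordinate of $\mathbf A^{-1}\mathbf B$. Here $\mathbf A$ is the conditional mean of a $k\times k$ matrix and $\mathbf B$ is that of a vector, and all entries have bounded conditional fourth moments. This covers unit-level least squares and just-identified instrumental variable regressions.

By Cramer's rule, the coordinate is a ratio $B/A$ of two determinants. Split a unit's observations into groups of size $k$. In each group, form both determinants by taking column $j$ from observation $j$. Multilinearity makes them unbiased for $A$ and $B$, and independence bounds their fourth moments. After rescaling, we are in design (III), or in design (II) if $\mathbf A$ is positive definite. Under the remaining assumptions on this pair $(A,B)$, our upper bounds and inference results apply with $\lfloor T/k\rfloor$ measurements. We claim no lower bound for this submodel.

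## 8 Conclusion

Under Assumptions 1–3, smoothness in the denominator reduces the trimming bias to full order even if no denominator is observed. The measurement error puts a floor $h_*$ under the trimming threshold. We have found the order of this floor in three designs, for all $n$ and $T$. Serially dependent measurements, sharp constants and finite-sample performance are not studied here.

## Appendix A. Proofs of the Main Results

Write $\|\cdot\|_\omega$ and $\|\cdot\|_A$ for the $L^4$ norms conditional on $\omega$ and on $A$. Put
$$v_j(a)=\tfrac12a^{\nu-1}(1-a^\nu/2)^j,\qquad v(a)=\frac{1-u(a)}a=\sum_{j=0}^{K-1}v_j(a).$$
Under Assumption 3, direct integration gives
$$\mathbb E[(|A|+H)^{\kappa-2}]\le C\Omega(H),\qquad H^{-\beta}\le C\Omega(H),\qquad\mathbb E[\eta(A)]\le CH^\gamma.\tag{A.1}$$

### A.1 Proof of Theorem 1: Bias Characterization

By (2.1) and iterated expectations,
$$\mathbb E[W]=\mathbb E[\mu(1-p)],\qquad\mathbb E[\xi]=\mathbb E[p\phi],\qquad\mathbb E[\zeta]=\mathbb E[p_\nu\phi\mu],\qquad\Gamma=\mathbb E[p_\nu\phi\phi'],$$
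where all functions are evaluated at $A$. This proves (3.1). Since $|\rho(a)|\le Mh^s|a/h|^s$ and $s+\nu+\ell\le2\ell+4$, we also have
$$|\mathbb E[p\rho]|+\|\mathbb E[p_\nu\phi\rho]\|\le Ch^s\,\mathbb E[\bar p(A)].\tag{A.2}$$

Now impose Assumptions 3 and 4(i). The upper bound in Lemma 1 gives $\mathbb E[\bar p(A)]+\|\mathbb E[\xi]\|\le Ch^\gamma$. The lower bound in Lemma 1 and $p_\nu\ge0$ give
$$b'\Gamma b\ge ch^\gamma\int_0^1x^{\nu+\gamma-1}\Big(\sum_jb_jx^j\Big)^2dx\ge ch^\gamma\|b\|^2.$$
Hence $\|g\|\le C$. The other two bounds follow from (A.2) and the identities $b^*-b_0=\Gamma^{-1}\mathbb E[p_\nu\phi\rho]$ and $\theta^*-\theta_0=g'\mathbb E[p_\nu\phi\rho]-\mathbb E[p\rho]$. ∎

### A.2 Proof of Theorem 2: Risk Bound

Let $\mathcal E$ be the sum of the norms of the centered sample means of $V[w-v]$, $\xi$, $\zeta$, $G$ and $U[\bar p]$. By Lemma 3, we can choose $C_1$ so that, for every distribution of $A$,
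$$\mathbb E[\mathcal E^2]\le C_1^LH^{\kappa-2}\,\mathbb E[\eta(A)]/n.\tag{A.3}$$
By (A.1), this is at most $CC_1^LH^{-\beta}/n$.

For any $b$ we have $\mathbb E[W+\xi'b]=\theta^*-g'\mathbb E[\zeta-Gb]$. Theorem 1 therefore gives, simultaneously for all $\|b\|\le2M$,
$$\big|\mathbb E_n[W+\xi'b]-\theta_0-(\mathbb E_n-\mathbb E)V[v]\big|\le C\big(\|\mathbb E_n[\zeta-Gb]\|+\mathcal E+h^{s+\gamma}\big).\tag{A.4}$$
By the definition of $\widehat b$, (3.1) and (A.2),
$$\|\mathbb E_n[\zeta-G\widehat b]\|\le\|\mathbb E_n[\zeta-Gb_0]\|\le C(\mathcal E+h^{s+\gamma}).$$
Consequently,
$$\big|\widehat\theta-\theta_0-(\mathbb E_n-\mathbb E)V[v]\big|\le C(\mathcal E+h^{s+\gamma}).\tag{A.5}$$
Finally, $Var(V[v])\le C\Omega(H)$ by Lemma 3 and (A.1). ∎

### A.3 Proof of Theorem 3: Minimax Rate

*Upper bound.* If $T<2/c_0$, then $h_*\ge c$ and the estimator zero suffices. Suppose that $T\ge2/c_0$, and put $C_2=e^{4r}C_1$. Since $H=hL^{2/\nu}$ and $s+\gamma\le r$,
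$$\frac{C_1^LH^{-\beta}}n\le h^{2(s+\gamma)}\frac{C_2^L}{nH^\lambda}.\tag{A.6}$$
Take $\epsilon=\min\{c_0/2,1/\log C_2\}$, and set
$$L=\lceil\epsilon L_*\rceil,\qquad H_0=\max\Big\{\Big(\frac L{c_0T}\Big)^{1/d},n^{-1/\lambda}\Big\}\le1,\qquad K=\lfloor H_0^{-\nu}\rfloor.$$
Then $H_0\le H\le2H_0$, Assumption 4(ii) holds, and $h\le C(h_*+n^{-1/\lambda})$.

We bound the three terms of (3.2). For every $\beta$ we have $n^{-(s+\gamma)/\lambda}\le R_n$, which handles the first. From $H\ge n^{-1/\lambda}$ we get $\Omega(H)/n\le CR_n^2$. Lastly, $nH^\lambda\ge\max\{1,\Lambda\}$ and $C_2^L\le C_2(e+\Lambda)$. By (A.6), the third term is at most a constant times the first.

If $(A,B)$ is observed, apply this bound with $X_t=A$, $Y_t=B$ and $T$ so large that $\Lambda\le1$. Then $h_*\le T^{-1/d}\le n^{-1/\lambda}$, so the rate is $R_n$.

*Lower bound.* Take either pair of Lemma 5. The total variation distance between the two distributions of the sample is at most $\frac12(e^{n\chi^2}-1)^{1/2}$. For small $\iota$ this is at most $1/2$. Under one of the two distributions, any estimator then has error at least $\theta_0(P_1)/2$ with probability at least $1/4$ (Tsybakov, 2009, Theorem 2.2). The two pairs give the two terms of the rate. ∎

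### A.4 Proof of Theorem 4: Asymptotic Distribution

The first condition in (3.4) forces $h\to0$. Let $Z=W+\xi'b^*+g'(\zeta-Gb^*)$ and $\sigma^2=Var(Z)$. Then $\mathbb E[Z]=\theta^*$.

The conditional mean $\mathbb E[Z\mid\omega]$ equals a function of $A$ plus
$$\frac BA\big\{1-p(A)+g'\phi(A)p_\nu(A)\big\}.$$
By Lemma 1, the factor in braces is at least $1/2$ when $|A|\ge Ch$. The variance bound that defines $\mathcal P_+$ then yields, for large $n$,
$$\sigma^2\ge c\int_{Ch}^1a^{-\beta-1}da\ge c\,\Omega(h)\ge c\,\Omega(H)\ge cH^{-\beta}.$$
Thus $\theta^*-\theta_0=o(\sigma/\sqrt n)$ by Theorem 1 and (3.4).

Let $\delta_n=(nH^{\lambda-2s})^{-1/2}$. Only finitely many factors $C^L$ occur below. We choose $C_3$ so large that $C^L\delta_n\to0$ for each of them.

Lemma 3 and (A.1) give $\mathbb E[Z^4]\le C^LH^{\kappa-2}\Omega(H)$. Hence
$$\frac{\mathbb E[Z^4]}{n\sigma^4}\le\frac{C^L}{nH^\gamma}\le C^L\delta_n^2\to0.$$
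Lyapunov's theorem gives $\sqrt n(\mathbb E_n[Z]-\theta^*)/\sigma\to_d\mathcal N(0,1)$. By Chebyshev's inequality, the sample variance of $Z$ is $\sigma^2(1+o_p(1))$.

Next, (A.3) gives $h^{-\gamma}\mathcal E=O_p(C^L\delta_n)$, and Appendix A.1 gives $\|\Gamma^{-1}\|\le Ch^{-\gamma}$. Therefore $\widehat g-g$ and $\mathbb E_n[G]^{-1}\mathbb E_n[\zeta]-b^*$ are $O_p(C^L\delta_n)$. Because $s>0$, we have $\|b^*\|\le M+o(1)$. With probability tending to one, it follows that $\widehat b=\mathbb E_n[G]^{-1}\mathbb E_n[\zeta]$. On that event,
$$\widehat\theta-\mathbb E_n[Z]=(\widehat g-g)'\mathbb E_n[\zeta-Gb^*]=O_p\big(C^L\delta_n(H^{-\beta}/n)^{1/2}\big)=o_p(\sigma/\sqrt n).$$
Similarly,
$$\mathbb E_n[(\widehat Z-Z)^2]\le O_p(C^L\delta_n^2)\,\mathbb E_n\big[\|\xi\|^2+\|\zeta\|^2+\|G\|^2\big]=O_p(C^L\delta_n^2H^{-\beta})=o_p(\sigma^2).$$
So $\widehat\sigma/\sigma\to_p1$, and Slutsky's theorem completes the proof. ∎

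### A.5 Proofs of Propositions 1–3

*Proposition 1.* Fix $T$ and let $n\to\infty$. Eventually $L_*=T$ and $h_*=T^{-2/\nu}$. An estimator has the same distribution under $P$ and $P'$, so $|\theta_0(P)-\theta_0(P')|$ is at most twice the minimax risk. Theorem 3 gives the upper bound, and Lemma 5(a) gives the lower bound. ∎

*Proposition 2.* Let $\epsilon'=\min\{\beta_0/(4r),1/2\}$ and $\epsilon=\min\{c_0/2,\epsilon'/\log C_2\}$. Then $h\asymp\bar h$, $C_2^L\le Cn^{\epsilon'}$ and $|\beta|/(2s+2\gamma)\ge2\epsilon'$.

If $H\le n^{-1/(2s+2\gamma)}$, then $H^{-\beta}\le n^{-2\epsilon'}$. Otherwise $nH^\lambda\ge n^{2\epsilon'}$, and we use (A.6). In both cases,
$$C_1^LH^{-\beta}/n\le Cn^{-\epsilon'}\big(n^{-1}+\bar h^{2(s+\gamma)}\big).\tag{A.7}$$
Since $\Omega$ is bounded, Theorem 2 gives the risk bound. From $L_*\le2\bar L$ and $1/d<2/\nu$ we get $\bar h\le Ch_*$. The bound is therefore optimal by Theorem 3. ∎

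*Proposition 3.* Condition (5.2) is equivalent to $\sqrt n\,\bar h^{s+\gamma}\to0$, because either condition forces $T\ge n^c$ and hence $\bar L=\log(en)$ for large $n$.

Suppose that it holds. Then $T,K\to\infty$. By (A.5) and (A.7), it suffices to show that $\mathbb E[(V[v]-B/A)^2]\to0$ uniformly. By Lemma 3 and Assumption 2(ii), the event $|A|\le x$ contributes at most $Cx^{|\beta|}$.

On $|A|>x$, compare $V[v]=\sum_{j<K}V[v_j]$ with $B/A=\sum_{j\ge0}Bv_j(A)$. By Lemma 3, the terms of both series have conditional norms at most $Ce^{-jx^\nu/8}$. For fixed $j$, $V[v_j]$ is a conditional U-statistic of fixed order whose kernel has a bounded second moment. Its mean squared distance from $Bv_j(A)$ is therefore $O(1/T)$ (Hoeffding, 1948). Apply dominated convergence to the series, and then let $x\downarrow0$.

Conversely, suppose that $\sqrt n\,\bar h^{s+\gamma}\ge c$ along a subsequence. Since $\bar h\le T^{-1/d}$, we get $\Lambda\ge cn^{|\beta|/(2s+2\gamma)}\to\infty$. For the pair in Lemma 5(a), the total variation distance between the samples tends to zero, while $\theta_1=\theta_0(P_1)\ge cn^{-1/2}$.

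Under both distributions, the variance of $B/A$ is bounded above and away from zero. Splitting at $|A|=x$ and using Assumption 2(ii) shows that $(B/A)^2$ is uniformly integrable. Hence $\mathbb E_n[B/A]$ obeys the central limit theorem under both. An equivalent estimator would satisfy $P_1(\check\theta\le\theta_1)\to1/2$ and $\liminf P_0(\check\theta\le\theta_1)>1/2$. This is a contradiction. ∎

### A.6 Proof of Theorem 5: Uniform Coverage and Optimal Length

(i) Lemma 3, (3.1), (A.2) and (A.3) do not use Assumption 3. By Chebyshev's inequality, the following hold together with probability at least $1-\alpha$:
$$\mathcal E+|(\mathbb E_n-\mathbb E)V[v]|\le C\Big(\frac{1+C_1^L\mathbb E[\eta(A)]}{\alpha n}\Big)^{1/2},\qquad\mathbb E[\eta(A)]\le|\mathbb E_nU[\eta]|+\frac C{\sqrt{\alpha n}}.$$
We also have $C_1^L\le C\sqrt n$ and $\mathbb E[\bar p(A)]\le|\mathbb E_nU[\bar p]|+\mathcal E$. On this event, for large $C_\alpha$, (3.1) and (A.2) give
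$$|\mathbb E_n[W+\xi'b_0]-\theta_0|\le\widehat\Delta,\qquad\|\mathbb E_n[\zeta-Gb_0]\|\le\widehat\Delta.$$
Thus $\theta_0\in CI$.

(ii) By (A.4), the length is at most $C(\widehat\Delta+\mathcal E+h^{s+\gamma})$. We have $\mathbb E|\mathbb E_nU[\bar p]|\le Ch^\gamma+\mathbb E[\mathcal E]$ and $\mathbb E|\mathbb E_nU[\eta]|\le C(H^\gamma+n^{-1/2})$. The expected length is therefore at most $C\{h^{s+\gamma}+n^{-1/2}+(C_1^LH^\gamma/n)^{1/2}\}$. Apply (A.7) with $\beta=-\gamma$.

(iii) For either pair of Lemma 5, choose $\iota$ so that the total variation distance between the samples is at most $(1-2\alpha)/2$. Under $P_0$, the interval then contains both $0$ and $\theta_0(P_1)$ with probability at least $(1-2\alpha)/2$. Since $h_*\ge c\bar h$, the claim follows. ∎

## Appendix B. Auxiliary Lemmas for the Main Results

Lemmas 2 and 3 use only Assumptions 1, 2(ii) and 4(ii). The constants in Lemmas 1–3 depend only on $(M,\ell,r)$.

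### B.1 The Trimming Weight

**Lemma 1.** *The absolute values of the coefficients of $Q$ sum to at most $9^{rL}$. On $\mathcal A$, we have $0\le p(a)\le C(1+|a/h|^\nu)^{-r}$, and $p(a)\ge c$ if $|a|\le h$.*

*Proof.* The ratio $\sin L\varphi/\sin\varphi$ is the Chebyshev polynomial of the second kind, of degree $L-1$, in $\cos\varphi$. By its three-term recursion, its absolute coefficients sum to at most $3^{L-1}$. Its square is a polynomial in $\cos^2\varphi$. This gives the first claim.

Put $x=Ka^\nu$, so that $|a/h|^\nu=L^2x$ and $1-x/2\le u\le e^{-x/2}$. By definition, $0\le Q(u)\le\min\{1,(L^2(1-u))^{-r}\}$. If $x\le1$, then $1-u\ge x/3$. If $x>1$, then $1-u\ge1/3$ and $u\le Cx^{-r}$. The upper bound follows.

If $|a|\le h$, then $u\ge1/2$ and $u=\cos^2\varphi$ with $0\le L\varphi\le\pi/2$. Hence $Q(u)\ge(2/\pi)^{2r}$. ∎

### B.2 A Single Block

Divide a unit's measurements into $2rL$ disjoint blocks of size $N=\lfloor T/(2rL)\rfloor$. Assumption 4(ii) gives $N\ge8e^4\sqrt M\,H^{-d}$, which exceeds $\nu K$. Let $U_N$ be the statistic $U$ computed from one block.

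**Lemma 2.** *For $0\le j\le K$, we have $\|U_N[(1-a^\nu/2)^j]\|_\omega\le2e^{-jA^\nu/8}$.*

*Proof.* In design (I), the statistic is an average of products of the numbers $1-X_t/2$, so it lies in $[0,1]$. Its fourth moment is at most its mean, which is at most $e^{-jA/2}$.

In designs (II) and (III), put $\widetilde X_t=X_t-A$. We use the standard induction for hypercontractivity (Bonami, 1970). Expanding the fourth power gives
$$\mathbb E[(x+y\widetilde X_t)^4\mid\omega]\le(x^2+4\sqrt My^2)^2$$
for real $x$ and $y$. If $f_0$ and $f_1$ depend only on the other measurements, the triangle inequality in $L^2$ yields $\|f_0+\widetilde X_tf_1\|_\omega^2\le\|f_0\|_\omega^2+4\sqrt M\|f_1\|_\omega^2$. By induction,
$$\Big\|\sum_Sc_S\prod_{t\in S}\widetilde X_t\Big\|_\omega^2\le\sum_Sc_S^2(4\sqrt M)^{|S|}.$$

Write $q(a)=(1-a^\nu/2)^j=\sum_lq_l(a-A)^l$. Then $U_N[q]$ has the form above with $c_S=q_{|S|}/\binom N{|S|}$. Since $\binom Nl\ge(N/l)^l$,
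$$\|U_N[q]\|_\omega^2\le q_0^2+\sum_{l\ge1}q_l^2\big(4\sqrt M\,l/N\big)^l.$$

For complex $z$, in designs (II) and (III) respectively,
$$\Big|1-\frac{A+z}2\Big|\le e^{-A/2+|z|/2},\qquad\Big|1-\frac{(A+z)^2}2\Big|\le e^{-A^2/4+3|z|^2/2}.$$
On the circle $|z|=H\sqrt l$, both give $|q(A+z)|\le e^{-jA^\nu/4+2l}$. Cauchy's estimate yields $q_l^2\le e^{-jA^\nu/2}\{e^4/(H^2l)\}^l$. Therefore
$$\|U_N[q]\|_\omega^2\le e^{-jA^\nu/2}\sum_{l\ge0}\Big(\frac{4e^4\sqrt M}{NH^2}\Big)^l\le2e^{-jA^\nu/2}.\qquad∎$$

### B.3 Moment Bounds

**Lemma 3.** *For $0\le i<K$ and $0\le j\le2\ell+4$,*
$$\|U[\eta]\|_A\le2,\qquad\|V[v_i]\|_A\le Ce^{-iA^\nu/8},\qquad\|V[v]\|_A\le C(|A|+H)^{\kappa/2-1},$$
$$\|V[w-v]\|_A+\|U[p_j]\|_A+h^{-1}\|V[p_j]\|_A\le C^LH^{\kappa/2-1}\eta(A).$$

*Proof.* Suppose that $q$ is a product of polynomials, and estimate each factor on its own block. Averaging the product of these estimates over all permutations of $1,\dots,T$ gives $U[q]$. By Minkowski's inequality and conditional independence, $\|U[q]\|_\omega$ is at most the product of the norms of the block estimates. The same holds for $V[q]$, with the mean $\bar Y$ of one further block as an extra factor. No product below uses more than $rL+2\ell+5\le2rL$ blocks.

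We first bound block means. In designs (II) and (III), their centered fourth moments are at most $CN^{-2}\le CH^4$. In design (I), they are at most $C(A^2N^{-2}+AN^{-3})\le C(A+H)^4$. With Assumption 2(ii), this gives
$$\|\bar X\|_\omega\le C(|A|+H),\qquad\|\bar Y\|_A\le C(|A|+H)^{\kappa/2}.$$
Our bounds for all factors other than $\bar Y$ depend on $\omega$ only through $A$. The product bounds therefore also hold for $\|\cdot\|_A$.

Lemma 2 now gives the bound on $U[\eta]$, and
$$\|V[v_i]\|_A\le C(|A|+H)^{\kappa/2+\nu-1}e^{-iA^\nu/8}.$$
Since $\sum_{i<K}e^{-iA^\nu/8}\le C(|A|+H)^{-\nu}$, the first line of the lemma follows.

For the second line, write $w-v=v\,\widetilde Q(u)$, where $\widetilde Q(u)=u(1-Q(u))/(1-u)$. Both $uQ(u)$ and $\widetilde Q(u)$ are polynomials in $u$ of degree at most $rL$ without constant term. By Lemma 1, their absolute coefficients sum to at most $C^L$. For $1\le l\le rL$, estimating $u^l$ on $l$ blocks gives a norm of at most $2^{rL}e^{-KA^\nu/8}$. So both polynomials have estimates of norm at most $C^Le^{-KA^\nu/8}$.

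It remains to multiply by the bounds for $V[v]$, for $\bar Y/h$, and for the $j$ factors $\bar X/h$, as needed. Fixed powers of $H/h=L^{2/\nu}$ are absorbed by $C^L$. Fixed powers of $1+|A|/H$ are absorbed by $e^{-KA^\nu/16}$. Finally, $e^{-KA^\nu/16}\le\eta(A)$ and $H^{\kappa/2-1}\ge1$. ∎

### B.4 A Smooth Perturbation with Vanishing Moments

Let $F$ have density $(\gamma/\nu)|a|^{\gamma-1}$ on $\mathcal A$, and fix an integer $k_0\ge s+\gamma+4$. In the rest of the appendix, $h$ is the scale of a perturbation and is unrelated to the tuning.

**Lemma 4.** *There are constants $C$ and $J_0$ with the following property. For every integer $J\ge J_0$ and $\tau\in(0,1]$, with $h=\tau J^{-2/\nu}$, there is a function $\psi\in C^{k_0}(\mathcal A)$ that vanishes for $|a|\ge\tau$ and satisfies*
$$\int\psi\,dF=h^\gamma,\qquad\int a^j\psi\,dF=0\quad(1\le j\le J),$$
$$|\psi^{(i)}(a)|\le Ch^{-i}\min\{|a/h|,|h/a|\}^{k_0}\quad(0\le i\le k_0).$$

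*Proof.* Let $\chi$ be smooth and even, equal to one on $[-2,2]$ and to zero outside $[-4,4]$. Let $q$ be a large fixed integer, and let $J\ge q$. On $[-\pi/2,\pi/2]$, define
$$\mathcal K_0(\varphi)=\frac1\pi\sum_{l\in\mathbb Z}\chi(l/J)\cos2l\varphi,\qquad\mathcal K(\varphi)=c_q^{-1}\mathcal K_0(\varphi)\sin^{2q}(7J\varphi)\cos^{2q}\varphi,$$
where $c_q$ is the mean of $\sin^{2q}$ over a period.

For $0\le j\le J$, the function $f_j=\sin^{2j}\varphi\cos^{2q}\varphi$ is a combination of $\cos2l\varphi$ with $l\le2J$. Hence $\int\mathcal K_0f_j=f_j(0)$. The product $\mathcal K_0f_j$ involves only $l\le6J$, whereas $\sin^{2q}(7J\varphi)-c_q$ involves only $l\ge7J$. It follows that
$$\int\mathcal K(\varphi)\sin^{2j}\varphi\,d\varphi=\mathbf 1\{j=0\}.$$

The image of $\mathcal K\,d\varphi$ under $x(\varphi)=\sin^{2/\nu}\varphi$ has density $\Psi(x)=(2/\nu)\mathcal K(\varphi)/x'(\varphi)$ on $\mathcal A$, where we take $\varphi\ge0$ if $\nu=1$. It has integral one and vanishing moments of orders $1,\dots,J$. For $\nu=2$, the odd moments vanish by symmetry. Extend $\Psi$ by zero, and put
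$$\psi(a)=(\nu/\gamma)\,|a/h|^{1-\gamma}J^{-2/\nu}\,\Psi(a/\tau).$$
Then $\psi\,dF=h^\gamma\Psi(x)\,dx$ with $x=a/\tau$, which proves the integral identities.

For the derivatives, Poisson summation gives $|\mathcal K_0^{(i)}(\varphi)|\le CJ^{1+i}(1+J|\varphi|)^{-2q}$. Put $y=\min\{J|\varphi|,1/(J|\varphi|)\}\cos\varphi$. For $i\le k_0$,
$$|\mathcal K^{(i)}|\le CJ^{1+i}y^{2q-i},\qquad|(1/x')^{(i)}|\le CJ^{2/\nu-1+i}y^{-1-i}.$$
The chain rule then gives $|\Psi^{(i)}|\le CJ^{2(i+1)/\nu}y^{2q-2i-1}$. Since $J|\varphi|\asymp|a/h|^{\nu/2}$, the stated bound holds for large $q$. The same estimate shows that the derivatives of $\psi$ tend to zero at $a=0$ and at $|a|=\tau$. Thus $\psi\in C^{k_0}$. ∎

### B.5 Indistinguishable Pairs

For two distributions $P_0$ and $P_1$, let $\chi^2$ denote the chi-squared divergence of a unit's data under $P_1$ from its data under $P_0$.

**Lemma 5.** *For all sufficiently small $\iota>0$ and all $n$ and $T$, there are two pairs $(P_0,P_1)$ in $\mathcal P_+$, with $A\sim F$ and $\theta_0(P_0)=0$, as follows.*

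*(a) $\theta_0(P_1)\ge c\iota h_*^{s+\gamma}$ and $n\chi^2\le C\iota^2/(1+\Lambda)$. If $L_*=T$, then $\chi^2=0$.*

*(b) $\theta_0(P_1)\ge c\iota R_n$ and $n\chi^2\le C\iota^2$, even if $(A,B)$ is added to the data.*

*For $\kappa=2$, the pairs can be taken from Example 1 in design (I), and from Example 2 in designs (II) and (III).*

*Proof.* In Steps 1–3, let $Y_t=B$. Given $A=a$ and $B$, draw $X_t$ from $\Pi_a$. This is the Bernoulli$(a)$ distribution in design (I), and the distribution on $\{-1,1\}$ with mean $a$ otherwise.

*Step 1: the latent distributions.* Take $\psi$ from Lemma 4. Set $\mu=0$ under $P_0$ and $\mu=\iota h^s\psi$ under $P_1$. Then $\theta_0(P_1)=\iota h^{s+\gamma}$ and $|\mu(a)|\le C\iota|a|^s$. The $i$th derivative of $a\mu(a)$ is at most $C\iota h^{s+1-i}$, so its Hölder norm of order $s+1$ is bounded.

Let $o(a)=\min\{1,|a/h|^4\}$. Given $A=a$, let $B$ have the following mixture distribution:

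- each of $\pm|a|^{\kappa/2}$ has weight $1/4$;
- for $z=\pm1$, the value $zh^{\kappa/2}$ has weight $o(a)/4+za\mu(a)/(2h^{\kappa/2})$;
- the remaining weight is at zero.

Lemma 4 gives $|a\mu(a)|h^{-\kappa/2}\le C\iota h^{s+1-\kappa/2}o(a)$, so the weights are nonnegative. Moreover, $\mathbb E[B\mid A=a]=a\mu(a)$, $\mathbb E[B^4\mid A=a]\le|a|^{2\kappa}$ and $Var(B\mid A=a)\ge|a|^\kappa/2$. Both distributions therefore lie in $\mathcal P_+$.

The likelihood ratio of $(A,B)$ is within $C\iota h^{s+1-\kappa/2}$ of one. So is that of the data, which is its conditional expectation. Writing $\|P_1-P_0\|_1$ for the $L^1$ distance between the distributions of a unit's data, we obtain
$$\chi^2\le C\iota h^{s+1-\kappa/2}\|P_1-P_0\|_1.\tag{B.1}$$
Lemma 4 also gives
$$\int|a\mu|\,h^{-\kappa/2}\,dF\le C\iota h^{s+1-\kappa/2+\gamma}.\tag{B.2}$$

*Step 2: part (a).* We may assume that $J_0\ge e^3$. Take $J=\lceil J_0L_*\rceil$ and $\tau=\frac12(L_*/T)^{1/d}$. Then $h\asymp h_*$ and $h\le T^{-1/d}$.

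Expand $\Pi_a^{\otimes T}=\sum_{j=0}^Ta^j\Pi^{(j)}$ in signed measures. We claim that
$$\|\Pi^{(j)}\|_1\le2^j\binom Tj^{1/d}.\tag{B.3}$$
In design (I), this is the triangle inequality. In the other designs, $\Pi^{(j)}$ has density $\sum_{|S|=j}\prod_{t\in S}x_t$ with respect to the uniform distribution. The summands are orthonormal, so Cauchy–Schwarz gives (B.3).

For $j\ge J$, it follows that $\tau^j\|\Pi^{(j)}\|_1\le(eL_*/j)^{j/d}\le e^{-j}$. The terms with $j<J$ integrate to zero against $a\mu\,dF$. By (B.2),
$$\|P_1-P_0\|_1=\Big\|\int a\mu(a)h^{-\kappa/2}\,\Pi_a^{\otimes T}\,dF(a)\Big\|_1\le C\iota h^{s+1-\kappa/2+\gamma}e^{-J}.$$
If $L_*=T$, then $J>T$ and this distance is zero. Otherwise $e^{-J}\le(e+\Lambda)^{-2}$, and (B.1) gives
$$n\chi^2\le C\iota^2nh^\lambda e^{-J}\le C\iota^2\Lambda(e+\Lambda)^{-2}.$$

*Step 3: part (b).* If $\beta>0$, use Step 1 with $J=\lceil J_0\rceil$ and $\tau=n^{-1/\lambda}$. When $(A,B)$ is observed, $\|P_1-P_0\|_1$ is the left side of (B.2). Hence $n\chi^2\le C\iota^2nh^\lambda\le C\iota^2$, while $\theta_0(P_1)\asymp\iota R_n$.

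If $\beta\le0$, let $B=\pm|a|^{\kappa/2}$ with probabilities $(1\pm a\mu(a)|a|^{-\kappa/2})/2$. Take $\mu=0$ under $P_0$. Under $P_1$, take
$$\mu(a)=t(a^2+x^2)^{\kappa/2-1},\qquad x=n^{-1/(2k_0+4)},\qquad t=\iota\{n\Omega(x)\}^{-1/2}.$$
The derivatives of $\mu$ up to order $k_0$ are at most $Ctx^{-2-k_0}\le C\iota$, so both distributions lie in $\mathcal P_+$. Integration gives $\theta_0(P_1)\asymp t\,\Omega(x)\asymp\iota R_n$, and
$$\chi^2\le\int|a|^{2-\kappa}\mu^2\,dF\le Ct^2\Omega(x)=C\iota^2/n.$$

*Step 4: the examples.* Let $\kappa=2$, and keep the functions $\mu$ of Steps 2 and 3. Set $B=zA$, where $z=\pm1$ has probability $(1+z\mu(A))/2$.

In Example 1, let $O_t(1)=z$ and $O_t(0)=0$.

In Example 2, let outcomes take the values $\pm1$. Compliers have mass $|a|$, treated outcome $z$, and a fair untreated outcome. Never-takers have mass $(1-|a|)/2$ and fair outcomes. For $|a|\le1/2$, always-takers with outcome $y$ have mass $1/4-|a|\mathbf 1\{y=z\}/2$. For $|a|>1/2$, their outcomes are fair. When $|a|\le1/2$, the triple $(I_t,D_t,O_t)$ then has density
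$$1+aI_t\big\{2D_t\mathbf 1\{O_t=z\}-(1-D_t)\big\}$$
with respect to the uniform distribution.

In both examples, for $|a|\le\tau$, the distribution $\Pi_{a,z}$ of one observation is affine in $a$ and does not depend on $z$ at $a=0$. The proof of (B.3) still applies, because the coefficient of $a$ in the last display has mean zero and modulus at most two. The distributions of a unit's data differ by
$$\frac12\int\mu(a)\big(\Pi_{a,1}^{\otimes T}-\Pi_{a,-1}^{\otimes T}\big)\,dF(a).$$
The constant term cancels, and the terms of orders $1,\dots,J$ integrate to zero. As in Step 2, $\chi^2\le C\iota^2h^{2s+\gamma}e^{-J}$, with $\chi^2=0$ if $L_*=T$. This gives (a). Part (b) follows from the second case of Step 3, whose bound uses only the distribution of $(A,B)$. ∎
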